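\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newcommand{\SU}{\mathsf{SU}}
\newcommand{\PU}{\mathsf{PU}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{Connected random circuits with the smallest spectral gap\\ in local dimension at least nine}
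\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Apply independent Haar random two-site gates to $n$ sites of dimension~$q$, along any sequence of pairs that forms a connected graph. For $q\ge9$ and $n\ge40$ we prove that the resulting distribution on $\PU(q^n)$ has spectral gap at least $1-\frac{2q}{q^2+1}\cos\frac\pi n$, uniformly over all finite dimensional representations. The one-dimensional brickwork attains this value. In this range, the result confirms the conjecture of Belkin et al.\ that no connected architecture has a smaller gap than the brickwork.

For all $q,n\ge2$, and also for Clifford gates on qubits, we prove the lower bound~$1/10$. On qubits this is within a factor of two of the best bound that holds for all~$n$. We do not determine the optimal constant for $q\le8$.
\end{abstract}
\maketitle

\section{Introduction}

Baer and Haah~\cite{BH} showed that two brickwork layers on a chain of qubits have spectral gap above $2^{-53}$ with Haar random gates, and above $2^{-7}$ with Clifford gates, in every representation. The gaps of the chain have since been calculated exactly~\cite{DF}. We ask how small the gap can be when the gates are placed arbitrarily.

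\begin{definition}
An \emph{architecture} on $[n]=\{1,\dots,n\}$ is a finite sequence $\calA=(e_1,\dots,e_m)$ of two-element subsets of~$[n]$. It is \emph{connected} if these edges form a connected graph on~$[n]$. Each site carries $\mathbb C^q$.
\begin{itemize}
\item $\nu_\calA$ is the distribution of $U_m\cdots U_1$ on $\PU(q^n)$, where the $U_i$ are independent Haar random unitaries on~$e_i$.
\item For $q=2$, $\nu^{\Cl}_\calA$ is the distribution on the projective Clifford group obtained in the same way from uniformly random two-qubit Clifford gates.
\end{itemize}
The \emph{brickwork} lists the pairs $\{i,i+1\}$ with $i$ odd, and then those with $i$ even. The \emph{spectral gap} of a distribution $\nu$ on one of these groups is
\[
\Delta(\nu)=1-\sup_\rho\,\norm[\big]{\mathbb E_{g\sim\nu}\,\rho(g)},
\]
where $\rho$ runs over the nontrivial irreducible representations (irreps).
\end{definition}

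The gates in~\cite{BH} include a random central phase, so the gaps there equal the gaps on the projective groups. Put
\[
\kappa=\frac q{q^2+1},\qquad s(n)=2\kappa\cos\frac\pi n .
\]

\begin{theorem}\label{thm:main}
Let $\calA$ be any connected architecture on $n\ge2$ sites.
\begin{enumerate}
\item If $q\ge9$, then $\Delta(\nu_\calA)\ge1-s(\max\{n,40\})$. If also $n\ge40$, equality holds for the brickwork (see~\ref{thm:sharp}).
\item For every $q\ge2$, $\Delta(\nu_\calA)\ge1-\frac{2(q+2)}{q^2+1}$ (see~\ref{thm:near}).
\item For every $q\ge2$, $\Delta(\nu_\calA)\ge\frac1{10}$ (see~\ref{thm:tenth}).
\item For $q=2$, $\Delta(\nu_\calA^{\Cl})\ge\frac1{10}$ (see~\ref{thm:tenth}).
\end{enumerate}
\end{theorem}

There is no restriction on the depth, the degrees of the graph, or the order of the gates. By~(1), for $q\ge9$ the infimum of the gap over all connected architectures of all sizes is exactly
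\[
\frac{(q-1)^2}{q^2+1}.
\]
Taking $q=2^k$ with $k\ge4$ covers qubit circuits whose gates act on pairs of $k$-qubit registers. For $q=2$ the brickwork shows that $1/10$ in (3) and~(4) cannot be replaced by a constant above~$1/5$. We leave open the exact minimum for $q\le8$, and for general $n<40$.

The standard conversion~\cite{BHH} turns~(1) into a statement on designs. For $q\ge9$, any concatenation of at least
$(2nt\log q+\log\frac1\epsilon)/\log\frac{q^2+1}{2q}$
connected architectures is a unitary $t$-design with multiplicative error~$\epsilon$. Parts (3) and~(4) extend to random architectures, for which \ref{thm:tenth} determines the gap up to a factor of~$11$.

\subsection{Previous work}

Dong and Fan~\cite[Theorem~1.1]{DF} show that the brickwork has gap $1-s(n)$, except on three qubits, where the gap is~$1/2$. They also determine the gaps of the Clifford brickwork and of the two Pauli rotation walks in~\cite{BH}. The second-moment value for the brickwork is due to Deneris et al.~\cite{Den}. Dong and Fan credit the projective case with $q\ge3$ to Barber\`a-Rodr\'iguez et al., who use Lie algebra estimates on three sites. We know that work only from the account in~\cite{DF}, and its estimates may overlap with those of~\S\ref{sec:overlap}.

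Belkin et al.~\cite{Bel} bound the gap of a connected architecture in terms of the brickwork gap, losing a factor that is exponential in the number of layers. Their Conjecture~1 states that, in each moment~$t$, the subleading singular value of a connected architecture is at most that of the open brickwork on the same sites. Since the brickwork attains $s(n)$ already in the second moment, \ref{thm:main}(1) proves the conjecture for $q\ge9$, $n\ge40$ and all $t\ge2$. For $t=1$ both singular values vanish. Walks that pick one random edge of a general graph were studied in~\cite{MHJ}.

The closest method is that of Li~\cite{Li}, who obtains optimal design times for all-to-all and brickwork circuits on qubits. Li dominates the moment operator by a Markov chain of Haar random blocks and partitions; see \cite[Eq.~(2) and \S4]{Li}. Inequalities of the form~\ref{lem:merge} below come from that work. There two blocks merge with probability at least~$1/5$, or $20/37$ when a single qubit meets a large block. An optimal gap needs nearly exact merging probabilities, and a way of counting that applies to any order of the gates. We supply both.

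\subsection{Proof ideas}

The second moment is governed by a random walk of domain walls, which gives the bound $s(n)$ for every connected architecture. See~\S\ref{sec:second}. The task is to show that the remaining irreps contract faster.

We first bound the angle between the invariant vectors of $\UU(XY)$ and $\UU(YZ)$. Bases of $X$ and $Z$ give a rectangular array of commuting copies of $\SU(Y)$. One vector is invariant along the rows and the other along the columns, so monogamy of entanglement makes their overlap small unless the whole array acts trivially. Weighting by a Casimir operator removes this trivial part. When $Y$ is a single site and $q\ge9$, the cosine of the angle is at most~$1/q$. Outside the second moment it is at most $0.93/q$, provided $X$ has two or more sites. See~\S\ref{sec:overlap}.

Next we follow partitions of the sites. A gate between two parts merges them, except with probability about $2/q^2$, when it cuts their union in three. Connectivity forces at least $k$ such events on a partition with $k+1$ parts. The number $k$ therefore behaves like a branching process with mean about $4/q^2$, which only just exceeds $(2\kappa)^2$. The last merger involves the irrep of the whole group, and the factor $0.93$ gained there closes the difference. See~\S\ref{sec:connected}.

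Qubits and Clifford gates are treated in~\S\ref{sec:qubits}. Only the case $q=2$ of~\ref{thm:main}(3) relies on earlier spectral gap theorems.

\subsection{Conventions and remarks}

Fix a finite dimensional unitary representation~$\rho$. For $S\subseteq[n]$ with $\abs S\ge2$, let $\Pi_S$ project onto the vectors fixed by all group elements supported on~$S$. For $\abs S\le1$ put $\Pi_S=\one$. These projectors commute for disjoint sets, and $\Pi_S\Pi_{S'}=\Pi_{S'}$ when $S\subseteq S'$. The moment operator of $\calA$ is
\[
T=\Pi_{e_m}\cdots\Pi_{e_1},
\]
and $T^\dagger$ is the moment operator of the reversed architecture. An edge \emph{crosses} $S$ if exactly one of its ends lies in~$S$. For disjoint sets $X,Y,Z$ we write unions by juxtaposition and put
\[
c(X,Y,Z)=\norm{\Pi_{XY}\Pi_{YZ}-\Pi_{XYZ}} .
\]
This is zero if $X$ or $Z$ is empty. The Hilbert space dimensions of $X,Y,Z$ are $x,y,z$.

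\begin{remark}\label{rem:pair}
To bound $c=c(X,Y,Z)$ it suffices to consider a nontrivial irrep of the group on $XYZ$. If $c>0$, there are unit vectors $u,v$ with $\Pi_{XY}u=cv$ and $\Pi_{YZ}v=cu$, so that $\ip{u,v}=c$. The group on $Z$ fixes $u$ and commutes with $\Pi_{XY}$. Hence $v$ is fixed by the groups on $XY$ and on~$Z$. Likewise $u$ is fixed by the groups on $X$ and on~$YZ$.
\end{remark}

\begin{lemma}[Merge or split; cf.~\cite{Li}]\label{lem:merge}
Let $A,B$ be disjoint and $e=\{a,b\}$ with $a\in A$, $b\in B$. Put $c_1=c(A,b,B\setminus b)$ and $c_2=c(A\setminus a,a,b)$. If $1-(1-c_1^2)(1-c_2^2)\le p\le1$, then
\begin{equation}\label{eq:merge}
\Pi_e\Pi_A\Pi_B\Pi_e\preceq(1-p)\,\Pi_{A\cup B}+p\,\Pi_{A\setminus a}\Pi_e\Pi_{B\setminus b}.
\end{equation}
\end{lemma}

\begin{proof}
Both sides are the identity on the range of $\Pi_{A\cup B}$, so we work on its orthogonal complement. Let $v=\Pi_A\Pi_Bv$ be a unit vector there, and let $w=\Pi_{A\cup b}v$. Then $\norm w\le c_1$, and $\Pi_ev=w+\Pi_e(v-w)$ is an orthogonal sum. Since $v-w$ is fixed by $\Pi_A$ and killed by $\Pi_{A\cup b}$,
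\[
\norm{\Pi_ev}^2\le\norm w^2+c_2^2(1-\norm w^2)\le p .
\]
So the left side of~\eqref{eq:merge} has norm at most~$p$. Its range lies in that of the projector $\Pi_{A\setminus a}\Pi_e\Pi_{B\setminus b}$, and the inequality follows.
\end{proof}

\section{The second moment}\label{sec:second}

Let $\tau_{2,2}$ be the representation by conjugation with $U^{\otimes2}$, and let $\sigma_S$ swap the two copies of the sites in~$S$. In the normalized Hilbert--Schmidt inner product, $\ip{\sigma_S,\sigma_{S'}}=q^{-\abs{S\triangle S'}}$. The $\sigma_S$ form a basis of the vectors fixed by all single-site unitaries, and $\sigma_\emptyset,\sigma_{[n]}$ span the invariant vectors. If $e$ does not cross $S$, then $\Pi_e\sigma_S=\sigma_S$. If it does, we have the familiar rule~\cite{NVH,HJ}
\begin{equation}\label{eq:wall}
\Pi_e\sigma_S=\kappa\,(\sigma_{S\cup e}+\sigma_{S\setminus e}).
\end{equation}

\begin{proposition}\label{prop:second}
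For a connected architecture, $\norm{T-\Pi_{[n]}}\le s(n)$ in $\tau_{2,2}$. Equality holds for the brickwork.
\end{proposition}

\begin{proof}
The seminorm $N(\sum_Sa_S\sigma_S)=\sum_S\abs{a_S}\sin(\pi\abs S/n)$ vanishes exactly on the invariant vectors. By~\eqref{eq:wall}, $N(\Pi_e\sigma_S)=s(n)N(\sigma_S)$ when $e$ crosses~$S$. In particular no gate increases~$N$. For $S\ne\emptyset,[n]$ some gate crosses $S$, and $\sigma_S$ is unchanged until the first one does. Therefore $N(T\psi)\le s(n)N(\psi)$, and the same holds for~$T^\dagger$.

Every site meets a gate, so the range of $T^\dagger$ is fixed by all single-site unitaries. Thus an eigenvector of $T^\dagger T$ with nonzero eigenvalue lies in the span of the~$\sigma_S$. If it is orthogonal to the invariant vectors, then $N$ is positive on it and its eigenvalue is at most~$s(n)^2$.

For the brickwork~\cite{Den}, assume $n\ge3$ and write $T=Q_0Q_1$, where $Q_j$ is the layer of gates $\{i,i+1\}$ with $i\equiv j\pmod 2$. Put $\psi_j=\sum_{i\equiv j}\sin(\pi i/n)\,\sigma_{\{1,\dots,i\}}$. Modulo invariant vectors, $Q_j\psi_j=s(n)\psi_{1-j}$ and $Q_j\psi_{1-j}=\psi_{1-j}$. So $s(n)^2$ is an eigenvalue of $Q_1Q_0Q_1$ on the quotient.
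\end{proof}

\section{Overlapping unitary groups}\label{sec:overlap}

Let $x,y,z\ge2$ and $d=xyz$. For the given $y$ define
\begin{equation}\label{eq:constants}
\alpha(x)=\frac{x^2-1}{x^2y^2-1},\quad
\gamma(x)=\frac{(y^2-1)x(x+1)}{x^2y^2-1},\quad
\delta=\sqrt{\alpha(x)\alpha(z)},\quad
\eta=\sqrt{\gamma(x)\gamma(z)} .
\end{equation}
Note that $\alpha<y^{-2}$ and that $\gamma$ is decreasing.

\begin{proposition}\label{prop:angle}
Let $\rho$ be a nontrivial irrep of $\PU(d)$, and let $c=c(X,Y,Z)$.
\begin{enumerate}
\item[(a)] $c\le\delta+\eta/y$.
\item[(b)] If $\rho$ occurs in $\tau_{2,2}$, then $c\le y\delta<1/y$.
\item[(c)] If $\rho$ does not occur in $\tau_{2,2}$ and $y\ge9$, then with $\omega_0=\frac2{y(y-1)}$,
\[
c\le\delta+\omega_0\eta+\Big(\frac1y-\omega_0\Big)\Big(y-\frac1y\Big)\frac{2(x+1)(z+1)}{3(d-2)} .
\]
\end{enumerate}
\end{proposition}

The proof uses the group $M$ of $x\times z$ arrays $(h_{ij})$ with entries in $\SU(y)$. Its irreps are $\pi=\bigotimes_{ij}\pi_{ij}$. Let $P_{\rm row}$ project onto the vectors fixed by the arrays that are constant along each row, and define $P_{\rm col}$ in the same way. Let $\omega(\pi)$ be the norm of $P_{\rm row}P_{\rm col}$ in~$\pi$. Call $\pi$ a \emph{rectangle} if it has exactly four nontrivial entries, all of dimension~$y$, lying in two rows and two columns.

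\begin{lemma}\label{lem:array}
If $\pi$ is nontrivial, then $\omega(\pi)\le1/y$. If in addition $y\ge9$ and $\pi$ is not a rectangle, then $\omega(\pi)\le\omega_0$.
\end{lemma}

\begin{proof}
Let $P_i\succeq P_{\rm row}$ project onto the invariants of the diagonal $\SU(y)$ in row~$i$. In $P_{\rm col}P_iP_{\rm col}$ we may average $P_i$ over conjugation by the arrays that are constant along columns. These act irreducibly on $\bigotimes_j\pi_{ij}$, so the average is the normalized trace of~$P_i$. For any entry $\pi_{il}$ of the row,
\begin{equation}\label{eq:fraction}
\omega(\pi)^2\le\int_{\SU(y)}\prod_j\frac{\Tr\pi_{ij}(h)}{\dim\pi_{ij}}\,dh\le\frac1{(\dim\pi_{il})^2}.
\end{equation}
The last step holds because the dual of $\pi_{il}$ occurs at most $\dim W/\dim\pi_{il}$ times in $W=\bigotimes_{j\ne l}\pi_{ij}$. The same bound holds for columns. Nontrivial irreps of $\SU(y)$ have dimension at least~$y$, which gives the first claim.

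Let $y\ge9$. By the Weyl dimension formula, every nontrivial irrep other than $\mathbb C^y$ and its dual has dimension at least $y(y-1)/2$. By~\eqref{eq:fraction} we may therefore assume that all nontrivial entries have dimension~$y$. If a row or column has one or three of them, the center of $\SU(y)$ acts nontrivially on it, and $\omega(\pi)=0$. If it has four or more, then
\[
\omega(\pi)^2\le y^{-4}\int\abs{\Tr h}^4\,dh=2y^{-4}\le\omega_0^2 .
\]
Otherwise each row and column has zero or two nontrivial entries, so these entries form disjoint cycles. If neither projector vanishes, each has rank one and is spanned by a product of maximally entangled pairs. A cycle of $2k$ entries, where $k\ge2$, contributes $y^{1-k}$ to the overlap. Hence $\omega(\pi)\le y^{-2}$ unless there is just one cycle and it has four entries.
\end{proof}

\begin{proof}[Proof of~\ref{prop:angle}]
Assume $c>0$ and take $u,v$ from~\ref{rem:pair}.

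\smallskip\noindent\emph{Step i. The Casimir identity.}
For Hermitian $A$ write $\rho(e^{\mathrm itA})=e^{\mathrm itJ(A)}$. The sum of $J(A)^2$ over a basis of the traceless Hermitian matrices, orthonormal for $\Tr(AA')$, is a scalar $C>0$. These matrices split into seven types $X,Y,Z,XY,YZ,XZ,XYZ$. A type lists the factors on which the matrix is traceless, and the matrix is a multiple of the identity on the other factors.

The seven spaces are inequivalent and absolutely irreducible under $\UU(X)\times\UU(Y)\times\UU(Z)$, which fixes $u$ and~$v$. So they are mutually orthogonal for the form $\ip{J(A)u,J(A')v}$, and on each the form is a multiple of $\Tr(AA')$. On the first five types it vanishes, because $J(A)$ kills $u$ or~$v$. Let $D$ and $E$ be its traces on the types $XZ$ and $XYZ$. Then
\begin{equation}\label{eq:casimir}
Cc=D+E .
\end{equation}

The group $\UU(XY)\times\UU(Z)$ fixes $v$ and acts irreducibly on the matrices that are traceless on both $XY$ and~$Z$. Writing $A^\circ$ for the traceless part of~$A$, we obtain
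\begin{equation}\label{eq:isotropy}
\norm{J(A\otimes B)v}^2=\frac{C\,\Tr[(A^\circ)^2]\,\Tr[(B^\circ)^2]}{(x^2y^2-1)(z^2-1)}
\end{equation}
for $A$ on $XY$ and $B$ on~$Z$. The same holds for $u$ with $X$ and $Z$ exchanged. Thus the sums of $\norm{J(A)v}^2$ and $\norm{J(A)u}^2$ over an orthonormal basis of type $XZ$ are $C\alpha(x)$ and $C\alpha(z)$. By Cauchy--Schwarz, $\abs D\le C\delta$.

\smallskip\noindent\emph{Step ii. Passing to the array.}
Let $\xi_i$ and $\zeta_j$ be the rank one projectors of orthonormal bases of $X$ and~$Z$. The group $M$ acts through $(h_{ij})\mapsto\sum_{ij}\xi_i\otimes h_{ij}\otimes\zeta_j$. Its Casimir operator is
\[
\Omega=\sum_{i,j,A}J(\xi_i\otimes A\otimes\zeta_j)^2,
\]
with $A$ in an orthonormal basis of the traceless Hermitian matrices on~$Y$. There are $xz(y^2-1)$ terms. In each, the component of $\xi_i\otimes A\otimes\zeta_j$ of type $XYZ$ has squared norm $(1-\frac1x)(1-\frac1z)$. With $K=(x+1)(z+1)$, Step~i gives
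\begin{equation}\label{eq:omega}
K\ip{u,\Omega v}=E,\qquad K\ip{v,\Omega v}=C\gamma(x),\qquad K\ip{u,\Omega u}=C\gamma(z).
\end{equation}

Let $u_\pi,v_\pi$ be the isotypic components for~$M$. On them $\Omega$ is a scalar $\Omega_\pi\ge0$, which is zero for trivial~$\pi$. Arrays constant along rows lie in $\UU(XY)$, and arrays constant along columns lie in $\UU(YZ)$. So $P_{\rm row}v_\pi=v_\pi$ and $P_{\rm col}u_\pi=u_\pi$. By~\eqref{eq:omega} and Cauchy--Schwarz,
\begin{equation}\label{eq:E}
\abs E\le K\sum_\pi\omega(\pi)\,\Omega_\pi\norm{u_\pi}\norm{v_\pi},
\qquad
K\sum_\pi\Omega_\pi\norm{u_\pi}\norm{v_\pi}\le C\eta .
\end{equation}
Now \ref{lem:array} and~\eqref{eq:casimir} prove~(a).

\smallskip\noindent\emph{Step iii. Irreps outside the second moment.}
A rectangle has $\Omega_\pi=4(y-1/y)$, and $\sum_\pi\norm{u_\pi}\norm{v_\pi}\le1$. For $y\ge9$, \eqref{eq:E} and~\ref{lem:array} therefore give
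\[
\abs E\le\omega_0C\eta+4K(1/y-\omega_0)(y-1/y).
\]
For~(c) it remains to show that $C\ge6(d-2)$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the highest weight of~$\rho$, with integer entries that sum to zero. As $\rho$ does not occur in $\tau_{2,2}$, the positive entries sum to at least~$3$. The partial sum $\lambda_1+\dots+\lambda_j$ is at least $j$ if $\lambda_j>0$, at least $d-j$ if $\lambda_{j+1}<0$, and at least $3$ otherwise. Hence
\begin{align*}
C=\sum_i\lambda_i(\lambda_i+d+1-2i)&=\sum_i\lambda_i^2+2\sum_{j=1}^{d-1}(\lambda_1+\dots+\lambda_j)\\
&\ge6+2\sum_{j=1}^{d-1}\min\{j,3,d-j\}=6(d-2).
\end{align*}

\smallskip\noindent\emph{Step iv. The second moment.}
In $\tau_{2,2}$, the vector $v$ lies in the span of $\sigma_\emptyset,\sigma_Z,\sigma_{XY},\sigma_{XYZ}$, and $u$ in the span of $\sigma_\emptyset,\sigma_X,\sigma_{YZ},\sigma_{XYZ}$. Put $\sigma_S^\pm=(\sigma_S\pm\sigma_{XYZ\setminus S})/\sqrt2$. Vectors of opposite signs are orthogonal. For equal signs, $\ip{\sigma^\pm_S,\sigma^\pm_{S'}}=k(q^{\abs{S\triangle S'}})$ with $k(t)=1/t\pm t/d$. After $\sigma_\emptyset^\pm$ is projected out, the cosine between $\sigma_X^\pm$ and $\sigma_Z^\pm$ has absolute value
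\[
\frac{\abs{k(1)k(xz)-k(x)k(z)}}{\sqrt{(k(1)^2-k(x)^2)(k(1)^2-k(z)^2)}}=y\delta .
\]
Indeed, the numerator is $(x-1/x)(z-1/z)/d$, and $k(1)^2-k(t)^2=(1-t^{-2})(1-t^2/d^2)$. This proves~(b).
\end{proof}

\begin{corollary}\label{cor:angle}
Let $Y$ be a single site, and let $c=c(X,Y,Z)$.
\begin{enumerate}
\item[(a)] In every representation, $c\le(q+2)/(q^2+1)$.
\item[(b)] If $q\ge9$, then $c\le1/q$ in every representation.
\item[(c)] If $q\ge9$ and $\abs X\ge2$, then $c\le0.93/q$ in every irrep of $\PU(d)$ that does not occur in $\tau_{2,2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume that $X$ and $Z$ are nonempty. With $y=q$ we have $\gamma(q)=\frac{q(q+1)}{q^2+1}<1+\frac1q$ and $\gamma(q^2)<1$. By \ref{prop:angle}(a) and Cauchy--Schwarz,
\begin{equation}\label{eq:H}
c^2\le H(x)H(z),\qquad H=\alpha+\gamma/q .
\end{equation}
Here $H(q)=\frac{q+2}{q^2+1}$, and $H(x)<\frac{q+1}{q^2}\le H(q)$ for $x\ge q^2$. This proves~(a).

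For irreps in $\tau_{2,2}$, (b) follows from~\ref{prop:angle}(b). For the others, \ref{prop:angle}(c) gives
\begin{equation}\label{eq:qc}
qc\le\frac1q+\frac{2\eta}{q-1}+\frac{2(q-3)(q+1)(x+1)(z+1)}{3q(qxz-2)} .
\end{equation}
The right side decreases in $x$ and in~$z$, so we evaluate it at $(x,z)=(q,q)$ and $(q^2,q)$. At these points the last term is below $\frac23$ and $\frac23(1-\frac1q)$ respectively, because
\begin{align*}
(q-3)(q+1)^3&=q^4-6q^2-8q-3<q(q^3-2),\\
(q-3)(q+1)^2(q^2+1)&=q^5-q^4-4q^3-4q^2-5q-3<(q-1)(q^4-2).
\end{align*}
Together with $\eta<1+1/q$ and $\eta<\sqrt{1+1/q}$ respectively, these estimates give the last column of the following table of upper bounds for~\eqref{eq:qc}. The first two columns come from direct substitution.
\[
\begin{array}{c|ccc}
(x,z)&q=9&q=10&q\ge11\\\hline
(q,q)&0.997&0.965&0.976\\
(q^2,q)&0.929&0.903&0.906
\end{array}
\]
This proves (b) and~(c).
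\end{proof}

\section{Connected circuits}\label{sec:connected}

For a partition $\calP$ of $[n]$, put $\Pi_\calP=\prod_{A\in\calP}\Pi_A$ and $k(\calP)=\abs\calP-1$.

\begin{lemma}\label{lem:count}
Fix a nontrivial irrep. Suppose that \eqref{eq:merge} holds with $p=p_k\in[0,1]$ whenever $A,B$ are parts of a partition with $k+1$ parts. Let $F(k,j)$, defined for $0\le j\le k$, be nondecreasing in each argument, with $F(0,0)=0$ and $F(1,1)>0$. Suppose that
\begin{equation}\label{eq:super}
(1-p_k)F(k-1,j)+p_kF(k+1,j+2)\le F(k,j)\qquad(0\le j<k).
\end{equation}
If $F(k,0)\le\lambda F(k,k)$ for all $k\ge1$, then $\norm T^2\le\lambda$ for every connected architecture.
\end{lemma}

\begin{proof}
Define
\[
N(\psi)=\max_{k(\calP)\ge1}\frac{\norm{\Pi_\calP\psi}^2}{F(k(\calP),k(\calP))}.
\]
The partition into singletons shows that $N(\psi)>0$ for $\psi\ne0$. Let $\psi_i=\Pi_{e_i}\cdots\Pi_{e_1}\psi$. Let $j_i(\calP)+1$ be the number of components left when the parts of $\calP$ are joined along $e_1,\dots,e_i$. We claim that for all~$\calP$,
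\begin{equation}\label{eq:induct}
\norm{\Pi_\calP\psi_i}^2\le N(\psi)\,F\big(k(\calP),j_i(\calP)\big).
\end{equation}
For $i=0$ this follows from the definition and $\Pi_{[n]}=0$. If $e_i$ lies inside a part of~$\calP$, neither side changes from $i-1$ to~$i$.

Otherwise $e_i=\{a,b\}$ joins two parts $A\ni a$ and $B\ni b$. Write $k=k(\calP)$ and $j=j_i(\calP)$. Form $\calP^-$ by merging $A$ and~$B$. Form $\calP^+$ by replacing them with the nonempty sets among $A\setminus a$, $e_i$, $B\setminus b$. Multiplying~\eqref{eq:merge} by the projectors of the other parts gives
\[
\norm{\Pi_\calP\psi_i}^2\le(1-p_k)\norm{\Pi_{\calP^-}\psi_{i-1}}^2+p_k\norm{\Pi_{\calP^+}\psi_{i-1}}^2 .
\]
We have $k(\calP^-)=k-1$ and $j_{i-1}(\calP^-)=j$, so $j<k$. Since $\calP^+$ divides one part of $\calP^-$ into at most three, $k(\calP^+)\le k+1$ and $j_{i-1}(\calP^+)\le j+2$. Monotonicity and~\eqref{eq:super} now prove~\eqref{eq:induct} by induction.

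By connectivity $j_m(\calP)=0$ for all~$\calP$, so $N(T\psi)\le\lambda N(\psi)$. The same holds for~$T^\dagger$. Applying both to a top eigenvector of $T^\dagger T$ gives $\norm T^4\le\lambda^2$.
\end{proof}

\begin{theorem}[implying \ref{thm:main}(2)]\label{thm:near}
For a connected architecture, $\norm T\le2(q+2)/(q^2+1)$ in every nontrivial irrep.
\end{theorem}

\begin{proof}
By \ref{cor:angle}(a) we may take $p_k=p=2\big(\frac{q+2}{q^2+1}\big)^2$, assuming $2p\le1$, since otherwise the claim is trivial. The function $F(k,j)=j+2p(k-j)$ satisfies~\eqref{eq:super} with equality. Apply~\ref{lem:count} with $\lambda=2p$.
\end{proof}

\begin{theorem}[implying \ref{thm:main}(1)]\label{thm:sharp}
Let $q\ge9$. For a connected architecture and an irrep of $\PU(q^n)$ that does not occur in $\tau_{2,2}$,
\[
\norm T^2\le3.97\,\kappa^2<s(40)^2 .
\]
\end{theorem}

The remaining irreps, and equality for the brickwork, are covered by~\ref{prop:second}.

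\begin{proof}
If $n=2$ then $T=0$, so let $n\ge3$. Put $r=q^{-2}\le1/81$ and
\[
p=1-(1-r)^2,\qquad p'=1-(1-r)(1-0.865\,r).
\]
Then $p\le0.025$ and $0.93p\le p'\le p$. By \ref{cor:angle}(b) we may take $p_k=p$ for $k\ge2$.

For $k=1$ we have $A\cup B=[n]$. Since \eqref{eq:merge} is symmetric in $A$ and~$B$, we may assume $\abs A\ge2$. The number $c_1$ in~\ref{lem:merge} is now computed in the given irrep of the whole group. So \ref{cor:angle}(c) gives $c_1^2\le0.865\,r$, while $c_2^2\le r$. We may take $p_1=p'$.

Let $\theta=8/5$ and $\phi=1-p+p\theta^2=1+1.56\,p$, so that $1\le\phi\le\theta$. Define $F(0,0)=0$, $F(1,0)=p'\theta^2$, and
\[
F(k,j)=\theta^j\phi^{k-j}\quad(j\ge1),\qquad
F(k,0)=(1-p)F(k-1,0)+p\theta^2\phi^{k-1}\quad(k\ge2).
\]
Then \eqref{eq:super} holds with equality. Induction gives $F(k,0)\le\phi^k$, from which $F$ is nondecreasing in each argument.

Put $\lambda=(1-p)p'+p\phi$, and note that $\lambda\ge1.9\,p$. We check that $F(k,0)\le\lambda\theta^k$. For $k=1$ this says $1.6\,p'\le\lambda$. For $k=2$ it is an equality. For $k\ge3$ we use $p\phi^2\le1.08\,p\le0.6\,\lambda$ and induction:
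\[
F(k,0)\le\lambda\theta^{k-1}+p\phi^2\theta^{k-1}\le\lambda\theta^k .
\]
So $\norm T^2\le\lambda$ by~\ref{lem:count}. Finally $\kappa^2=r/(1+r)^2$, and
\begin{align*}
\lambda/\kappa^2&=(1-r^2)^2(1.865-0.865\,r)+(1+r)^2(2-r)\phi\\
&\le1.865-0.865\,r+(2+3r)(1+3.12\,r)\\
&=3.865+8.375\,r+9.36\,r^2<3.97 .
\end{align*}
On the other hand, $s(40)^2/\kappa^2\ge4(1-\pi^2/1600)>3.975$.
\end{proof}

\section{Qubits and Clifford circuits}\label{sec:qubits}

We begin with the angle between Clifford groups. On three qubits the next bound is~$2/5$, which matches the computer calculation in~\cite{BH}. Clifford angles are also computed in~\cite[Appendix~A]{DF}. We give a direct proof of what we need.

\begin{lemma}\label{lem:clifford}
Let $q=2$. In every representation of the projective Clifford group, $c(X,Y,Z)\le y\delta$, with $\delta$ as in~\eqref{eq:constants}. In particular $c^2\le1/5$ when $Y$ and $Z$ are single qubits.
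\end{lemma}

\begin{proof}
Take $u,v$ from~\ref{rem:pair}. The Pauli group is normal and fixes~$v$, so the irrep factors through $\Sp(X\oplus Y\oplus Z)$. Here $X,Y,Z$ denote the binary symplectic spaces of Pauli labels, of sizes $x^2,y^2,z^2$, with form $[\cdot,\cdot]$. Let $t_w(s)=s+[s,w]w$. The transvections are involutions and form a generating conjugacy class. So $\sum_w(\one-t_w)$ acts as a scalar $C>0$.

Fix $0\ne a\in X$. For $b\in Y\oplus Z$ put $g_b=t_{a+b}t_at_b$. Direct calculation gives
\[
g_b(s)=s+[s,a]b+[s,b]a,\qquad g_bg_{b'}=t_a^{[b,b']}g_{b+b'} .
\]
The subspace fixed by $t_a$ contains $u$ and~$v$, and on it $b\mapsto g_b$ represents the additive group $Y\oplus Z$. Let $u_r,v_r$ be the components with character $(-1)^{[r,b]}$, where $r\in Y\oplus Z$. Put $U_a=\norm{u-u_0}^2$ and $V_a=\norm{v-v_0}^2$.

Since $\Sp(Y\oplus Z)$ fixes $u$ and is transitive on nonzero~$r$, all $u_r$ with $r\ne0$ have the same norm. Since $g_bv=v$ for $b\in Y$, we have $v_r=0$ unless $r\in Z$. Hence
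\begin{equation}\label{eq:char}
\abs{\ip{v,u-u_0}}\le\sqrt{\alpha(z)\,U_aV_a}.
\end{equation}
Also $t_{a+b}u=g_bu$ for $b\in Y\oplus Z$, and $t_{a+b}v=g_bv$ for $b\in Z$. Therefore
\[
\sum_{b\in Y\oplus Z}(\one-t_{a+b})u=y^2z^2(u-u_0),\qquad
\sum_{b\in Z}(\one-t_{a+b})v=z^2(v-v_0).
\]
The first expression sums over $a\ne0$ to~$Cu$, so $\sum_aU_a=C/(y^2z^2)$. The number $\sum_{b\in Z}\ip{v,(\one-t_{w+b})v}$ vanishes for $w=0$, and by transitivity it is the same for all nonzero $w\in X\oplus Y$. So $z^2V_a=C/(x^2y^2-1)$. By~\eqref{eq:char} and Cauchy--Schwarz,
\[
Cc\le y^2z^2\Big(\alpha(z)\sum_aU_a\sum_aV_a\Big)^{1/2}=Cy\delta .\qedhere
\]
\end{proof}

For Haar gates on qubits we use two results of Dong and Fan.
\begin{itemize}
\item \cite[Theorem~1.1]{DF}: if $X,Y,Z$ are single qubits, then $c(X,Y,Z)\le1/2$ in every representation.
\item \cite[Theorem~3.1]{DF}: let $d\ge8$ be a power of two. For a nonidentity Pauli operator $P$, let $F_P$ project onto the orthogonal complement of $\ker J(P)$. In every nontrivial irrep of $\PU(d)$,
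\begin{equation}\label{eq:RPR}
h=\frac1{d^2-1}\sum_PF_P\ \succeq\ h_0=\frac{d(d-3)}{8(d^2-1)} .
\end{equation}
\end{itemize}
The second sharpens the bound $1/16$ of~\cite{BH} for the Random Pauli Rotation. The idea of controlling the Clifford-invariant component by a Gram matrix on Pauli labels, used in the next proof, is also from~\cite{DF}.

\begin{lemma}\label{lem:site}
Let $q\ge2$, let $Y,Z$ be single sites, and let $m=\abs{XY}$. For Haar gates, and for Clifford gates on qubits, $c(X,Y,Z)^2\le b_m$ in every representation, where
\[
b_1=0,\quad b_2=\tfrac14,\quad b_3=\tfrac27,\quad b_4=0.22,\quad b_m=0.206\ \ (m\ge5).
\]
\end{lemma}

\begin{proof}
The case $m=1$ is trivial. Clifford gates are covered by~\ref{lem:clifford}, and $q\ge4$ by~\ref{cor:angle}(a). For $q=3$ use~\eqref{eq:H}, with $H(3)=\frac12$, $H\le\frac19+\frac\gamma3$, and $\gamma(9)<1$, $\gamma(27)<0.93$, $\gamma(81)<0.9$. The case $q=m=2$ was quoted above.

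Let $q=2$, $m\ge3$ and $d=2^{m+1}$. Let $v=\Pi_{XY}v$ be a unit vector in a nontrivial irrep of $\PU(d)$. Let $w$ be its projection onto the Clifford-invariant vectors, and $\beta=\norm w$. The Haar projector on $YZ$ is dominated by the Clifford projector. Applying~\ref{lem:clifford} to $v-w$ gives
\begin{equation}\label{eq:beta}
\norm{\Pi_{YZ}v}^2\le\beta^2+\tfrac15(1-\beta^2)=1-\tfrac45(1-\beta^2).
\end{equation}

There are $L=d^2-1$ nonidentity Pauli labels, of which $\ell=d^2/4-1$ are supported on~$XY$. For a function $f$ on labels put $\Phi f=\sum_Pf(P)F_Ph^{-1}w$. This map is Clifford equivariant and sends the constant function $1$ to~$Lw$. Now let $f$ be the indicator of the labels supported on $XY$, minus $\ell/L$. These labels satisfy $F_Pv=0$, so $\ip{v,\Phi f}=-\ell\beta^2$. As $f$ has mean zero, $\Phi f$ is orthogonal to~$w$. Hence
\begin{equation}\label{eq:cantelli}
\ell^2\beta^4\le(1-\beta^2)\norm{\Phi f}^2 .
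\end{equation}

Let $G$ be the adjacency matrix of the anticommutation graph. The graph has degree $d^2/2$, and distinct vertices have $d^2/4$ common neighbors. So on functions of mean zero, $G$ has eigenvalues $\pm d/2$, with multiplicities $n_\pm=(d\mp2)(d\pm1)/2$. Counting gives $\norm f^2=3d^2\ell/(4L)$ and $\ip{f,Gf}=3d^2\ell/(8L)$. The two components of $f$ therefore satisfy
\[
\frac{\norm{f_\pm}^2}{n_\pm}=\frac{3d\ell}{4(d\mp2)L}.
\]
An entry of $\Phi^\dagger\Phi$ depends only on whether its labels are equal, commute, or anticommute. Thus $\Phi^\dagger\Phi$ is a scalar $\mu_\pm\ge0$ on each of these eigenspaces. It equals $L\beta^2$ on constants, and its trace is $L\ip{w,h^{-1}w}\le L\beta^2/h_0$. So $n_+\mu_++n_-\mu_-\le L\beta^2(h_0^{-1}-1)$, and \eqref{eq:cantelli} yields
\[
\beta^2\le\varepsilon(1-\beta^2),\qquad\varepsilon=\frac{3d\,(h_0^{-1}-1)}{(d-2)(d^2-4)} .
\]
By~\eqref{eq:RPR}, $\varepsilon\le0.12$ for $d=16$, $\varepsilon\le0.025$ for $d=32$, and $\varepsilon\le0.006$ for $d\ge64$. Now \eqref{eq:beta} gives $c^2\le1-\frac4{5(1+\varepsilon)}\le b_m$.
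\end{proof}

\begin{theorem}[implying \ref{thm:main}(3) and (4)]\label{thm:tenth}
Draw an architecture on $n\ge2$ sites from any distribution. Fill it with independent Haar gates, for any $q\ge2$, or with independent uniform Clifford gates, for $q=2$. Let $\nu$ be the resulting distribution, and
\[
\chi=\min_{\emptyset\ne S\subsetneq[n]}\Pr[\text{some gate crosses }S].
\]
Then
\[
\frac\chi{11}\le1-\sqrt{1-0.19\,\chi}\le\Delta(\nu)\le\chi .
\]
A fixed connected architecture has $\chi=1$, and hence gap at least~$1/10$.
\end{theorem}

\begin{proof}
Let $(W_1,W_2,W_3,W_4)=(500,405,270,144)$ and $W_{m+1}=W_m/2$ for $m\ge4$. Then
\begin{equation}\label{eq:weights}
(1-b_m)W_{m+1}+b_mW_{m-1}\le0.81\,W_m\qquad(m\ge1),
\end{equation}
where the second term is absent for $m=1$. Indeed, for $m=1,2,3,4$ the left side is $405$, $327.5$, $1530/7$, $115.56$, and for $m\ge5$ it is $0.809\,W_m$.

In a nontrivial irrep put $N(\psi)=\max_{S\ne\emptyset}\norm{\Pi_S\psi}^2/W_{\abs S}$, which is positive for $\psi\ne0$. Suppose $e=\{a,b\}$ crosses $S$, with $a\in S$ and $\abs S=m$. By~\ref{lem:site} and~\ref{lem:merge} with $B=\{b\}$,
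\[
\Pi_e\Pi_S\Pi_e\preceq(1-b_m)\Pi_{S\cup b}+b_m\Pi_{S\setminus a}.
\]
So $\norm{\Pi_S\Pi_e\psi}^2\le0.81\,W_mN(\psi)$ by~\eqref{eq:weights}. A gate that does not cross $S$ commutes with $\Pi_S$ and cannot increase $\norm{\Pi_S\psi}$. Hence no gate increases~$N$, and $\norm{\Pi_ST\psi}^2\le0.81\,W_mN(\psi)$ whenever some gate crosses~$S$.

Let $\bar T$ be the average of $T$ over architectures. Convexity gives $N(\bar T\psi)\le(1-0.19\chi)N(\psi)$, and likewise for~$\bar T^\dagger$. Applying both to a top eigenvector of $\bar T^\dagger\bar T$ shows that $\norm{\bar T}^2\le1-0.19\chi$.

For the upper bound use $\tau_{2,2}$, where the Clifford and Haar projectors agree because Clifford groups are unitary $2$-designs. By~\eqref{eq:wall}, $\bar T$ acts on the $\sigma_S$, modulo invariant vectors, by a matrix with nonnegative entries. At a set $S$ attaining $\chi$, the diagonal entry is at least $1-\chi$. The spectral radius is therefore at least $1-\chi$.
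\end{proof}

\end{document}
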